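# A sharp threshold for the asymptotic convergence of constrained simulated annealing on discrete problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study constrained simulated annealing (CSA) and its constraint-partitioned variant (CPSA) on finite problems with finite penalty sets. Wah, Chen and Wang stated that both converge to a constrained global minimum under slow logarithmic cooling. We show that this is false, even on four points and for arbitrarily large maximum penalties, and we replace it by a sharp result. The deciding quantity is the *spread* $\rho$, the largest ratio between two nonzero violations of one constraint. Let the temperatures $T_n$ decrease to zero, and let penalty moves be accepted at temperature $T_n/\lambda$, where $\lambda=1$ in the original algorithms. Suppose that no move raises one penalty while lowering another. If $\rho\le1+\lambda$, the search converges in probability to the constrained global minima if and only if the maximum penalties are exact and $\sum_n e^{-d^*/T_n}=\infty$. Here $d^*$ is Hajek's depth of the penalty function at the maximum penalties. In this range we also prove polynomial error bounds for logarithmic cooling with constant above $d^*$. For every $\rho>1+\lambda$, there is a problem with exact maximum penalties on which no schedule succeeds. If arbitrary penalty moves are allowed, the threshold drops to $\rho=1$. Every finite problem can be brought into the range $\rho\le1+\lambda$ by increasing $\lambda$ or by transforming its violations.

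**Keywords** Constrained simulated annealing · Asymptotic convergence · Exact penalties · Critical depth · Virtual energy · Nonreversible Markov chains

## 1 Problem definition

We consider the discrete constrained problem

$$(P_d):\qquad \min_{y\in\mathcal Y} f(y)\quad\text{subject to}\quad h_i(y)=0,\quad i=1,\dots,m, \tag{1}$$

where $m\ge1$ and $\mathcal Y$ is finite. Symmetric neighborhoods $\mathcal N_d(y)$ make $\mathcal Y$ a connected graph. The real functions $f$ and $h_i$ are arbitrary, and an inequality $g\le0$ is written as $g^+=0$, where $g^+=\max(g,0)$. We call $v_i(y)=|h_i(y)|$ the *violation* of constraint $i$. We assume that a feasible point exists and that each constraint is violated somewhere.

**Definition 1** Let $f^*$ be the least value of $f$ at a feasible point. A feasible point with this value is a *constrained global minimum* (CGM), and $\mathcal Y_{\rm opt}$ is the set of these points.

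**Definition 2** Let $\underline v_i$ and $\overline v_i$ be the smallest and largest nonzero values of $v_i$. The *spread* of $P_d$ is $\rho=\max_i\overline v_i/\underline v_i$.

**Definition 3** Penalty $\alpha_i$ ranges over a finite set $\Lambda_i\subset[0,\infty)$ with least element $a_i$ and greatest element $A_i>a_i$. Put $\Lambda=\prod_i\Lambda_i$, $A=(A_1,\dots,A_m)$, and

$$L(y,\alpha)=f(y)+\sum_{i=1}^m\alpha_iv_i(y),\qquad E(y)=L(y,A),\qquad E^*=\min_yE(y). \tag{2}$$

We call $A$ *exact* if every minimizer of $E$ is a CGM.

When $A$ is exact, the set of minimizers of $E$ is $\mathcal Y_{\rm opt}$. A sufficient condition for exactness is $A_i\underline v_i>f^*-\min f$ for all $i$.

CSA [12, 13] searches $\mathcal Y\times\Lambda$ by a Metropolis rule that favors lower values of $L$ when $y$ changes and higher values when $\alpha$ changes. The main results of Wah, Chen and Wang [12, Theorems 4 and 5] state that, under slow logarithmic cooling, the probability that CSA or CPSA is at a CGM tends to one. Our goal is to find out when this holds and how fast the temperature may fall. We make three contributions.

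First, we prove in Sect. 4.1 a necessary and sufficient condition on the penalties and the cooling schedule. For the original acceptance rule, with one penalty changed at a time, it covers all problems with $\rho\le2$. The critical cooling constant is at most a quarter of the constant in [12]. Either of two small modifications extends the result to every problem $P_d$.

Second, in the same range, we bound the error probability under logarithmic cooling. The bound is tight up to a constant factor once the cooling constant reaches an explicit value.

Last, we prove in Sect. 4.2 that the bound on the spread is best possible, and that the restriction on penalty moves cannot be dropped. In particular, the convergence theorems of [12] do not hold as stated. We also bound the error that can persist above the threshold.

## 2 Previous work on annealing with penalties

### 2.1 Penalties prescribed in advance

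Hajek [7] proved that ordinary simulated annealing converges in probability to the global minima exactly when $\sum_ne^{-d^*/T_n}$ diverges. Here $d^*$ is the greatest depth of a nonglobal local minimum. His theorem applies to a fixed exact penalty. For penalties that grow on a deterministic schedule, Robini, Bresler and Magnin [9] gave sufficient conditions, and Ohlmann, Bean and Henderson [8] gave a necessary and sufficient one. In these methods each step is a Metropolis step for a known energy. That is not so for CSA.

### 2.2 Penalties sampled by the search

CSA was introduced by Wah and Wang [13]. The analysis in [12] uses $N_L$ trials at each temperature, and requires the $k$th temperature to satisfy

$$T^{(k)}\ge\frac{N_L\Delta_L}{\log(k+1)}. \tag{3}$$

Here $\Delta_L$ is twice the largest change of $L$ in one move, and $N_L$ is the largest number of moves needed to reach $\mathcal Y_{\rm opt}\times\{A\}$.

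The proof in [12, Appendix B] reverses a path in a spanning tree. It takes the cost of each move, minus the cost of its reverse, to be the increment of $L$. This is correct when $y$ changes, but the sign is opposite when $\alpha$ changes. A path whose endpoints both have penalty $A$ may still pass through lower penalties, and the sum then does not telescope. Our counterexamples use such paths. We know of no earlier counterexample or correction.

### 2.3 Markov chains with rare transitions

A slowly cooled nonreversible chain concentrates on the minimizers of a *virtual energy*, defined through the spanning trees of Freidlin and Wentzell [4]. Cooling conditions for such chains are due to Tsitsiklis [11] and Trouvé [10]; see also Catoni [2]. This theory leaves the virtual energy and its barriers to be identified for each algorithm. Fukushima-Kimura and Sakai [5] recently did so for two parallel-trial annealers. The corresponding identification for CSA, in Lemma 1, is the main new step of this paper.

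We borrow three tools:

- the balance of orders of magnitude across a cut, as used by Connors and Kumar [3];
- the eventual monotonicity of ratios of exponential sums, as used by Anily and Federgruen [1];
- the comparison of a nonreversible capacity with its symmetrized version, as in Gaudillière and Landim [6].

Lemmas 2–4 are versions of facts from the general theory. We prove them in the form that we need.

## 3 The annealing procedures

### 3.1 Constrained simulated annealing

The state space is $\mathcal S=\mathcal Y\times\Lambda$. From $x=(y,\alpha)$, a *variable move* leads to $(y',\alpha)$ with $y'\in\mathcal N_d(y)$. A *penalty move* leads to $(y,\alpha')$, where $\alpha'\ne\alpha$ and $\alpha'_i=\alpha_i$ whenever $v_i(y)=0$.

Trial states are drawn from a stochastic *generation matrix* $G$ that does not depend on the temperature. We require $G$ to be positive on every variable move, and on every penalty move that shifts one penalty to an adjacent value of $\Lambda_i$. It may also be positive on other penalty moves and on the diagonal, and it vanishes elsewhere. It need not be symmetric. From now on, a *move* is a pair $x\ne x'$ with $G(x,x')>0$.

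Fix $\lambda>0$. The *cost* of a move is

$$c(x,x')=\begin{cases}(L(x')-L(x))^+&\text{for a variable move},\\ \lambda\,(L(x)-L(x'))^+&\text{for a penalty move}.\end{cases} \tag{4}$$

At temperature $T=1/\beta$, the transition probability for a move is

$$P_\beta(x,x')=G(x,x')e^{-\beta c(x,x')}, \tag{5}$$

and the remaining probability stays at $x$. For $\lambda=1$, this is the chain of [12, Sect. 4.1].

A *schedule* is a nonincreasing sequence of positive temperatures $T_n\to0$, indexed by trials. We write $\beta_n=1/T_n$. The state $X_n$ passes to $X_{n+1}$ according to $P_{\beta_n}$, and $Y_n$ is its component in $\mathcal Y$.

**Definition 4** Penalty moves are *one-directional* if each of them has $\alpha'\ge\alpha$ or $\alpha'\le\alpha$ coordinatewise.

This always holds when $m=1$. It also holds when one penalty is changed at a time, as in the implementation in [12, Sect. 5.1].

### 3.2 Constraint-partitioned simulated annealing

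CPSA first selects a subproblem, or the set of global constraints, with fixed positive probabilities. It then proposes a change to the corresponding variables or penalties and applies the acceptance rule of CSA.

Collect the local and global penalties in one vector $\alpha$, and let $G$ be the mixture of the proposal matrices. Then CPSA has the form (5), with $\mathcal N_d(y)$ equal to the union of the partitioned neighborhoods. Our results therefore apply to CPSA whenever this union is connected and $G$ meets the requirements above. A partition with a single subproblem shows that our counterexamples apply to it too.

## 4 Asymptotic convergence of CSA and CPSA

We state the results here and prove them in the appendices. As in [12], convergence means $\Pr(Y_n\in\mathcal Y_{\rm opt})\to1$.

The matrix $P_\beta$ is irreducible, since each penalty can be adjusted at a point that violates its constraint. It is aperiodic, since a decrease of a penalty can be rejected. Let $\pi_\beta$ be its stationary distribution.

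Let $V(x)$ be the least total cost of a spanning tree of moves directed toward $x$. The *virtual energy* is $W=V-\min V$. The tree formula [4, Chap. 6, Lemma 3.1] says that $\pi_\beta(x)$ is proportional to the sum, over those trees, of the product of their transition probabilities. Hence

$$\pi_\beta(x)=\Theta\big(e^{-\beta W(x)}\big)\qquad(\beta\to\infty). \tag{6}$$

Constants in asymptotic notation may depend on the problem, the algorithm and the schedule.

### 4.1 Convergence up to the threshold

**Definition 5** The *spread condition* holds if $\rho=1$, or if penalty moves are one-directional and $\rho\le1+\lambda$.

**Theorem 1** *Under the spread condition, for all $y$ and $\alpha$,*

$$W(y,\alpha)\ \ge\ W(y,A)=E(y)-E^*.$$

**Definition 6** The *critical depth* $d^*$ is the least $d\ge0$ such that every $y\in\mathcal Y$ is joined to a minimizer of $E$ by a path in $\mathcal Y$ on which $E\le E(y)+d$.

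Our main theorem is the following.

**Theorem 2** *Assume the spread condition. For any schedule and any initial state, $\Pr(Y_n\in\mathcal Y_{\rm opt})\to1$ if and only if $A$ is exact and*

$$\sum_{n}e^{-d^*/T_n}=\infty. \tag{7}$$

For exact $A$, the schedule $T_n=b/\log(n+2)$ thus succeeds precisely when $b\ge d^*$. To compare this with (3), note that every $y$ is joined to $\mathcal Y_{\rm opt}$ by a path of some length $\ell\le N_L$. Each step changes $E$ by at most $\Delta_L/2$, and the path ends no higher than it starts. After $j$ steps, its height above $E(y)$ is therefore at most $\min(j,\ell-j)\Delta_L/2$. It follows that

$$d^*\le N_L\Delta_L/4.$$

Theorem 2 does not require $X_n$ to approach the minimizers of $W$. The search may remain at a CGM with penalties below $A$, and the barriers around such states do not enter (7).

**Corollary 1** *Let $P_d$ have any spread, and let penalty moves be one-directional. Make either of the following choices:*

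*(a) keep the violations and take $\lambda>0$ with $\lambda\ge\rho-1$;*

*(b) keep $\lambda=1$ and replace each nonzero violation $u$ by $1+u/(1+u)$.*

*Define $E$ and $d^*$ from the violations actually used. Then the search converges if and only if $A$ is exact and (7) holds. In case (b), $A$ is exact whenever $A_i\ge f^*-\min f$ for all $i$.*

Indeed, the nonzero violations in (b) lie in $(1,2)$, and the feasible set is unchanged. This transformation preserves the order of the violations and requires no knowledge of their sizes.

For exact $A$, define the *gap* $\delta=\min\{E(y)-E^*:y\notin\mathcal Y_{\rm opt}\}>0$.

**Theorem 3** *Assume the spread condition, and let $A$ be exact. Suppose that the schedule satisfies $1/T_n=b^{-1}\log n+O(1)$ with $b>d^*$. Then there is a constant $C$ such that, for all large $n$,*

$$C^{-1}n^{-\delta/b}\ \le\ \Pr(Y_n\notin\mathcal Y_{\rm opt})\ \le\ C\,n^{-\min(\delta,\,b-d^*)/b}.$$

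*In particular, the error probability is $\Theta(n^{-\delta/b})$ when $b\ge d^*+\delta$.*

**Example 1** Example 2 of [12] has $f(y)=-y^2$ and $v(y)=|(y-0.6)(y-1)|$ on the path $0.5,0.6,\dots,1.2$, with $A=6$. Its spread is $0.12/0.03=4$. The values of $E$ are

$$0.05,\ -0.36,\ -0.31,\ -0.40,\ -0.63,\ -1,\ -0.91,\ -0.72,$$

so $d^*=0.05$ and $\delta=0.09$. With $\lambda=3$, the critical cooling constant is $0.05$, whereas the constant in (3) is $4.521$. Taking $b=0.14$ gives error probability $\Theta(n^{-9/14})$. □

### 4.2 Failure above the threshold

Call $y^\circ\notin\mathcal Y_{\rm opt}$ a *false limit* if every minimizer of $W$ has the form $(y^\circ,\alpha)$.

**Theorem 4** *Fix $\lambda>0$.*

*(a) Let $\rho>1+\lambda$. Let $\Lambda$ be any penalty set for one constraint, with extremes $a<A$, and let $0<\varepsilon<(\rho-1-\lambda)(A-a)$. There is a four-point problem of spread $\rho$ for which $A$ is exact and which, for every $G$, has a false limit $y^\circ$ with $E(y^\circ)=E^*+\varepsilon$. The point $y^\circ$ can be made feasible or infeasible.*

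*(b) Let $\rho>1$. There is a five-point problem with two constraints and spread $\rho$ that has the following property. For $\Lambda=\{0,\dots,M\}^2$ and all large $M$, the vector $A$ is exact, and every $G$ that proposes all penalty moves gives a false limit $y^\circ$.*

*In both cases, $\liminf_n\Pr(Y_n=y^\circ)>0$ for every schedule and initial state. If $\lambda=1$ and the schedule satisfies (3), then $\Pr(Y_n=y^\circ)\to1$.*

**Example 2** Take the path $0,1,2,3$ with

$$f=(0,0,0,1),\qquad v=(0,1,3,0),\qquad\Lambda=\{0,1,\dots,A\},\quad A\ge2,$$

and let $\lambda=1$. Point 0 is the only CGM, and it minimizes $L(\cdot,\alpha)$ for every $\alpha$.

From $(0,A)$, the search can step to point 1 at cost $A$ and lower the penalty to zero at cost $A$. At no further cost, it can then step to point 2, restore the penalty, and step to point 3. The total is $2A$. Leaving $(3,A)$ costs $3A-1$, which is more. Under (3), the original CSA therefore converges to point 3, however large $A$ is.

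Even feasibility can fail. With $f\equiv0$ and $v=(0,1,6,3)$, the search converges to the infeasible point 3. Both examples are instances of the construction in Appendix D. □

The last theorem bounds the error for any spread. Put

$$\eta=\sum_i(A_i-a_i)\big(\overline v_i-(1+\lambda)\underline v_i\big)^+.$$

**Theorem 5** *If penalty moves are one-directional, then every minimizer $(y,\alpha)$ of $W$ satisfies $E(y)\le E^*+|\mathcal S|\,\eta$.*

In the problems built for Theorem 4(a), the error $\varepsilon$ can be any number in $(0,\eta)$. The bound is thus tight up to the factor $|\mathcal S|$.

## 5 Conclusions

For finite problems with exact maximum penalties and one-directional penalty moves, slow cooling guarantees convergence on all problems of spread $\rho$ exactly when $\rho\le1+\lambda$. For the original acceptance rule, the threshold is 2. Up to the threshold, CSA and CPSA succeed under the same schedules as ordinary annealing applied to $E$. Corollary 1 brings every finite problem into this range.

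Sharpness refers to the class of all problems with a given spread, so a particular problem above the threshold may still be solved. We have not treated continuous variables or unbounded penalty sets.

## Appendix A: proof of Theorem 1

We compare $W$ with an explicit function $U$. The comparison is made on every cluster of states, because Theorem 2 also needs information about barriers.

Define the *level* of a move by $F(x,x')=W(x)+c(x,x')$. By (6), its stationary flow $\pi_\beta(x)P_\beta(x,x')$ is $\Theta(e^{-\beta F(x,x')})$. This flow is at most $\pi_\beta(x')$, and costs are nonnegative, so

$$F(x,x')\ge\max\{W(x),W(x')\}. \tag{8}$$

The stationary flows into and out of a nonempty proper subset $D$ of $\mathcal S$ are equal. Hence

$$\min_{\text{moves entering }D}F=\min_{\text{moves leaving }D}F. \tag{9}$$

For $\theta\ge W(x)$, the *cluster* $K_\theta(x)$ consists of $x$ and all states joined to it by a chain of moves of level at most $\theta$, with directions ignored. By (8), $W\le\theta$ on this set.

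Put $r_i=(1+\lambda)\underline v_i$ and

$$U(y,\alpha)=L(y,\alpha)+\sum_ir_i(A_i-\alpha_i)=E(y)+\sum_i(A_i-\alpha_i)\big(r_i-v_i(y)\big). \tag{10}$$

Under the spread condition, $U$ has two properties.

**(U1)** $U(y,\alpha)$ is nonincreasing in $\alpha$, and $U(y,A)=E(y)$.

**(U2)** Every move satisfies $U(x)+c(x,x')\ge\max\{U(x),U(x')\}$, with equality for variable moves.

Property (U1) holds because $v_i\le r_i$. For variable moves, (U2) holds because $U$ and $L$ have the same increments. For a penalty move from $\alpha$ to $\alpha'$ at $y$, we have

$$U(x')-U(x)=\sum_i(\alpha_i-\alpha_i')\big(r_i-v_i(y)\big),\qquad c(x,x')=\Big(\sum_i(\alpha_i-\alpha_i')\,\lambda v_i(y)\Big)^+.$$

Only violated constraints contribute, and for them $r_i-v_i(y)\le\lambda v_i(y)$. This proves (U2) when $\alpha'\le\alpha$, and (U1) proves it when $\alpha'\ge\alpha$. If $\rho=1$, then $r_i-v_i(y)=\lambda v_i(y)$ for every violated constraint, and (U2) holds for all penalty moves.

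**Lemma 1** *Assume the spread condition, and let $K=K_\theta(x_0)$ be a cluster. There are $\bar\alpha\in\Lambda$, $\Gamma\subseteq\mathcal Y$ and $t\in\mathbb R$ such that:*

*(i) $\Gamma\times\{\bar\alpha\}\subseteq K$, and $W(y,\bar\alpha)=t+E(y)$ for $y\in\Gamma$;*

*(ii) if $y\in\Gamma$, $y'\in\mathcal N_d(y)$ and $t+E(y')\le\theta$, then $y'\in\Gamma$;*

*(iii) every $(y,\alpha)\in K$ has $y\in\Gamma$, $\alpha\le\bar\alpha$ and $W(y,\alpha)\ge t+E(y)$.*

*Proof* Let $s=\min_K(W-U)$, and let $B\subseteq K$ be the set where this minimum is attained. Define

$$D=\{(y,\alpha)\in K:\ (y,\alpha^+)\in B\text{ for some }\alpha^+\ge\alpha\}\supseteq B.$$

(a) We first show that $D=K$. Suppose not. Then a move of level at most $\theta$ joins $D$ and $K\setminus D$, so the common value $\Phi$ in (9) is at most $\theta$. Every move from $D$ of level below $\Phi$ ends in $D$.

Choose a move $x'\to x=(y,\alpha)$ that enters $D$ and has level $\Phi$. Then $x'\in K\setminus B$, so (U2) gives

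$$\Phi>s+\max\{U(x),U(x')\}. \tag{11}$$

Choose $x^+=(y,\alpha^+)\in B$ with $\alpha^+\ge\alpha$. There are two cases.

(a1) Suppose $x'=(y',\alpha)$. By (U2), (U1) and (11), the move $x^+\to(y',\alpha^+)$ has level

$$s+\max\{U(y,\alpha^+),U(y',\alpha^+)\}\le s+\max\{U(x),U(x')\}<\Phi.$$

Thus $(y',\alpha^+)\in D$. Since $x'\in K$ and $\alpha\le\alpha^+$, we get $x'\in D$, a contradiction.

(a2) Suppose $x'=(y,\alpha')$. Starting from $x^+$, raise the penalties of all constraints violated at $y$ to their maxima, one step at a time. These moves cost nothing. By (8), their levels are at most

$$W(x^+)=s+U(x^+)\le s+U(x)<\Phi.$$

The final state $(y,\alpha'')$ therefore lies in $D$. The vectors $\alpha'$ and $\alpha$ agree on the constraints satisfied at $y$, so $\alpha''\ge\alpha'$. Again $x'\in D$, a contradiction.

(b) Choose $\bar\alpha$ maximal, in the coordinatewise order, among the penalty vectors occurring in $K$. Put $\Gamma=\{y:(y,\bar\alpha)\in K\}$. Part (a) and maximality give $\Gamma\times\{\bar\alpha\}\subseteq B$. Moreover,

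$$y\in\Gamma\ \text{ and }\ v_i(y)>0\quad\Longrightarrow\quad\bar\alpha_i=A_i. \tag{12}$$

Otherwise, raising this penalty would be a move of level $W(y,\bar\alpha)\le\theta$, contrary to maximality. Hence $L(y,\bar\alpha)=E(y)$ on $\Gamma$, and (i) holds with $t=s+\sum_ir_i(A_i-\bar\alpha_i)$.

For $y\in\Gamma$ and $y'\in\mathcal N_d(y)$, we have

$$F\big((y,\bar\alpha),(y',\bar\alpha)\big)=s+\max\{U(y,\bar\alpha),U(y',\bar\alpha)\}\le t+\max\{E(y),E(y')\}, \tag{13}$$

because $s+U(\cdot,\bar\alpha)=t+L(\cdot,\bar\alpha)\le t+E$. Since $t+E(y)=W(y,\bar\alpha)\le\theta$, this proves (ii).

(c) Let $(y,\alpha)\in K$ have $y\in\Gamma$ and $\alpha\le\bar\alpha$. Consider a state joined to it, in either direction, by a move of level at most $\theta$.

If that state is $(y,\alpha')$, then (12) gives $\alpha'\le\bar\alpha$. If it is $(y',\alpha)$, then (U2) and (U1) give

$$\theta\ge s+\max\{U(y,\alpha),U(y',\alpha)\}\ge s+\max\{U(y,\bar\alpha),U(y',\bar\alpha)\}.$$

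The equality in (13) then shows that $y'\in\Gamma$.

Since such moves connect $K$, all its states have $y\in\Gamma$ and $\alpha\le\bar\alpha$. For each of them,

$$W(y,\alpha)\ge s+U(y,\alpha)\ge s+U(y,\bar\alpha)=t+E(y).$$

This proves (iii). □

To prove Theorem 1, take $\theta\ge\max F$. Then $K=\mathcal S$, so $\bar\alpha=A$ and $\Gamma=\mathcal Y$. Since $\min W=0$, parts (i) and (iii) give $t=-E^*$, and the theorem follows. □

## Appendix B: proof of Theorem 2

We write $\|\cdot\|$ for the $\ell^1$ norm of a row vector, and abbreviate a subscript $\beta_n$ to $n$. Vector inequalities are coordinatewise.

Call a function of $\beta$ *exponential-rational* if it is a ratio of finite sums $\sum_j u_je^{w_j\beta}$ with real $u_j,w_j$. A nonzero sum of this kind eventually has the sign of its leading term. Consequently, an exponential-rational function is eventually monotone. Unless it is identically zero, its logarithmic derivative is also eventually bounded.

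In particular, if such a function is bounded as $\beta\to\infty$, its increments along a schedule are absolutely summable. All functions of $\beta$ below are exponential-rational, by Cramer's rule.

Lemmas 2–4 do not use the spread condition.

**Lemma 2** *For every schedule and initial state, there is $\epsilon>0$ such that $\Pr(X_n=x)\ge\epsilon\,\pi_n(x)$ for all $x$ and all large $n$.*

*Proof* The matrices $P_\beta$ are irreducible and aperiodic, and they have the same zero entries. Hence the law $\nu_k$ of $X_k$ is positive for large $k$, say $\nu_k\ge\epsilon_k\pi_k$ with $\epsilon_k>0$.

Take $k$ so large that each $\pi_\beta(x)$ is also monotone for $\beta\ge\beta_k$. Let $J$ be the set of states for which it is nondecreasing, and put $\omega_n=\prod_{x\in J}\pi_n(x)\le1$. Then $\pi_n\ge(\omega_n/\omega_{n+1})\pi_{n+1}$ for $n\ge k$. Since $\pi_nP_n=\pi_n$, induction gives

$$\nu_n\ge\epsilon_k(\omega_k/\omega_n)\pi_n\ge\epsilon_k\omega_k\pi_n.\qquad\square$$

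Fix $d\ge0$, and let

$$R=R_d=\{x:\ x\text{ minimizes }W\text{ on }K_{W(x)+d}(x)\}.$$

Every cluster $K_{W(z)+d}(z)$ meets $R$. Indeed, if $x$ minimizes $W$ on it, then $K_{W(x)+d}(x)$ is contained in it, so $x\in R$.

Suppose $R\ne\mathcal S$. Let $Q_\beta$ be the restriction of $P_\beta$ to $\mathcal S\setminus R$, and put $H_\beta=(I-Q_\beta)^{-1}$. For $x\in R$ and $z\notin R$, define

$$\xi_\beta(x,z)=\sum_{u\notin R}P_\beta(x,u)H_\beta(u,z),\qquad \xi_\beta(z)=\sum_{x\in R}\xi_\beta(x,z).$$

Thus $\xi_\beta(x,z)$ is the expected number of visits to $z$ before the chain started at $x$ returns to $R$, at fixed $\beta$. We write $\xi_\beta$ for the row vector with entries $\xi_\beta(z)$.

Finally, consider the finitely many numbers $F(u,u')-W(x)$, over all moves and all states. Let $d^+$ be the least of them that exceeds $d$, or $\infty$ if there is none.

**Lemma 3** *Let $x\in R$ and $z\notin R$.*

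*(i) If $K_\theta(z)$ meets $R$, then $\max_uH_\beta(u,z)=O(e^{\beta(\theta-W(z))})$. In particular, $H_\beta=O(e^{\beta d})$.*

*(ii) We have $\xi_\beta(x,z)=O(e^{-\beta(W(z)-W(x))})$.*

*(iii) If $z\notin K_{W(x)+d}(x)$, then $\xi_\beta(x,z)=O(e^{-\beta d^+})\max_uH_\beta(u,z)$.*

*(iv) We have $\xi_\beta\to0$ as $\beta\to\infty$.*

*Proof* (i) Let $\chi(u)$ be the probability of reaching $z$ before $R$ from $u$, so that $\chi(z)=1$ and $\chi=0$ on $R$. Then $\zeta=(\chi-P_\beta\chi)(z)$ is the probability of reaching $R$ from $z$ before returning to $z$. Therefore $H_\beta(u,z)\le H_\beta(z,z)=1/\zeta$.

We have $\chi=P_\beta\chi$ outside $R\cup\{z\}$. Stationarity gives

$$\pi_\beta(z)\zeta=\sum_u\pi_\beta(u)\chi(u)(\chi-P_\beta\chi)(u)=\frac12\sum_{u,u'}\pi_\beta(u)P_\beta(u,u')\big(\chi(u)-\chi(u')\big)^2.$$

A chain of fewer than $|\mathcal S|$ moves of level at most $\theta$ joins $z$ to $R$. Across one of them, $\chi$ changes by at least $1/|\mathcal S|$. The right side is thus at least a positive constant times $e^{-\beta\theta}$. Now apply (6).

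(ii) Stationarity gives $\pi_\beta(z)=\sum_{x'\in R}\pi_\beta(x')\xi_\beta(x',z)$. Hence $\xi_\beta(x,z)\le\pi_\beta(z)/\pi_\beta(x)$.

(iii) To visit $z$, the excursion from $x$ must leave $K=K_{W(x)+d}(x)$. By the bound just proved, the probability of this is at most

$$\sum_{u\in K,\ u'\notin K}\frac{\pi_\beta(u)}{\pi_\beta(x)}P_\beta(u,u')=O(e^{-\beta d^+}),$$

since every move leaving $K$ has level above $W(x)+d$. Apply the strong Markov property at the exit.

(iv) If $z\in K$, then $W(z)>W(x)$, because equality would put $z$ in $R$. In that case use (ii). Otherwise use (iii), (i) and $d^+>d$. □

**Lemma 4** *If $\sum_ne^{-d\beta_n}=\infty$, then $\Pr(X_n\in R_d)\to1$.*

*Proof* We may assume $R\ne\mathcal S$. The column vector $\psi_\beta=e^{-d\beta}H_\beta\mathbf 1$ is nonnegative, and it is bounded by Lemma 3(i). Its increments along the schedule are therefore absolutely summable.

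Let $q_k\ge0$ be a row vector on $\mathcal S\setminus R$, and put $q_{j+1}=q_jQ_j$ for $j\ge k$. Since $(I-Q_j)\psi_j=e^{-d\beta_j}\mathbf 1$,

$$e^{-d\beta_j}\|q_j\|=q_j\psi_j-q_{j+1}\psi_{j+1}+q_{j+1}(\psi_{j+1}-\psi_j).$$

Sum over $j$ and use that $\|q_j\|$ is nonincreasing. This gives

$$\|q_kQ_k\cdots Q_{n-1}\|\sum_{j=k}^{n-1}e^{-d\beta_j}\le C\|q_k\|, \tag{14}$$

with $C$ independent of $k$, $n$ and $q_k$.

Let $p_n$ be the law of $X_n$ restricted to $\mathcal S\setminus R$. The mass arriving from $R$ in one step is at most $\sum_{x\in R}P_n(x,\cdot)=\xi_n(I-Q_n)$, a nonnegative vector. Hence

$$p_{n+1}\le p_nQ_n+\xi_n(I-Q_n). \tag{15}$$

Equivalently, $p_{n+1}-\xi_{n+1}\le(p_n-\xi_n)Q_n+\xi_n-\xi_{n+1}$. Iterating from time $k$ gives

$$\|p_n\|\le\|\xi_n\|+\|p_kQ_k\cdots Q_{n-1}\|+\sum_{j\ge k}\|\xi_j-\xi_{j+1}\|.$$

As $n\to\infty$, the first term vanishes by Lemma 3(iv) and the second by (14). The third is the tail of a convergent series, and $k$ is arbitrary. □

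We now prove Theorem 2 in three parts.

(a) *Sufficiency.* Let $A$ be exact, and let $z=(y,\alpha)$ with $y\notin\mathcal Y_{\rm opt}$. Apply Lemma 1 to $K_\theta(z)$ with $\theta=W(z)+d^*$. Part (iii) gives $y\in\Gamma$ and $t+E(y)\le W(z)$.

By Definition 6, some path from $y$ to a CGM $y^*$ has $t+E\le\theta$ throughout. Part (ii) keeps this path in $\Gamma$. By part (i), the state $z^*=(y^*,\bar\alpha)$ satisfies

$$z^*\in K_{W(z)+d^*}(z),\qquad W(z^*)=t+E^*\le W(z)-\delta. \tag{16}$$

It follows that

$$R_d\subseteq\mathcal Y_{\rm opt}\times\Lambda\qquad\text{for all }d\ge d^*. \tag{17}$$

If (7) holds, Lemma 4 with $d=d^*$ proves convergence.

(b) *Necessity of exactness.* If some $y\notin\mathcal Y_{\rm opt}$ minimizes $E$, then $W(y,A)=0$ by Theorem 1. Lemma 2 and (6) give $\liminf_n\Pr(Y_n=y)>0$.

(c) *Necessity of (7).* Let $A$ be exact, and suppose that the series converges. Then $d^*>0$. By the minimality of $d^*$, there is a point $y_0$ whose component $\Omega$ in $\{y:E(y)<E(y_0)+d^*\}$ contains no CGM.

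Let $y_1$ minimize $E$ on $\Omega$, and put $Z=\Omega\times\Lambda$. Let $\tilde Q_\beta$ be the restriction of $P_\beta$ to $Z$, and let $\mu_\beta$ be the restriction of $\pi_\beta/\pi_\beta(y_1,A)$ to $Z$. Then $\|\mu_\beta\|\ge1$, and $\mu_\beta$ is bounded by Theorem 1.

A move leaving $Z$ ends at a point with $E\ge E(y_1)+d^*$. By (8) and Theorem 1, its level is at least $W(y_1,A)+d^*$. Stationarity gives $\mu_\beta\tilde Q_\beta\le\mu_\beta$, and the missing mass is the flow of $\mu_\beta$ out of $Z$. Therefore

$$\|\mu_\beta-\mu_\beta\tilde Q_\beta\|=O(e^{-\beta d^*}).$$

For sufficiently large $k$ and all $n>k$, we obtain

$$\|\mu_k\tilde Q_k\cdots\tilde Q_{n-1}-\mu_n\|\le\sum_{j\ge k}\big(Ce^{-d^*\beta_j}+\|\mu_{j+1}-\mu_j\|\big)\le\tfrac12.$$

For large $k$, the law of $X_k$ is positive, so it dominates $\epsilon\mu_k$ for some $\epsilon>0$. With probability at least $\epsilon/2$, the search then stays in $Z$ forever after time $k$. Hence it does not converge. □

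## Appendix C: proof of Theorem 3

For the lower bound, choose $y$ with $E(y)=E^*+\delta$. Then $W(y,A)=\delta$, and we apply Lemma 2 and (6).

For the upper bound, choose $d\in[d^*,b)$ so close to $b$ that $d^+\ge b$, and use the notation of Appendix B. Let $x\in R$, and let $z=(y,\alpha)$ with $y\notin\mathcal Y_{\rm opt}$. By (17), $z\notin R$. We claim that

$$\xi_\beta(x,z)=O\big(e^{-\beta\min(\delta,\,b-d^*)}\big). \tag{18}$$

(a) Suppose $z\in K_{W(x)+d}(x)$, and apply Lemma 1 to this cluster. By (17), $\Gamma$ contains a CGM. Since $x$ minimizes $W$ on the cluster, $W(x)\le t+E^*$. Also $W(z)\ge t+E^*+\delta$. Lemma 3(ii) gives (18).

(b) Otherwise, put $\theta=W(z)+\max(d^*,b-\delta)$. By (16), $K_\theta(z)$ contains $z^*$, and $W(z^*)+d\le\theta$. Thus $K_\theta(z)$ contains $K_{W(z^*)+d}(z^*)$, which meets $R$. Parts (i) and (iii) of Lemma 3 give

$$\xi_\beta(x,z)=O\big(e^{-\beta(b-\max(d^*,\,b-\delta))}\big),$$

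which is (18).

It remains to compare $p_n$ with $\xi_n$. The nonzero coordinates of $\xi_\beta$ have eventually bounded logarithmic derivatives. Hence there is $C_1\ge0$ with $\xi_j\le e^{C_1(\beta_{j+1}-\beta_j)}\xi_{j+1}$ for all large $j$.

Take $k=\lceil n/2\rceil$ with $n$ large. Using $\xi_j(I-Q_j)\ge0$, induction in (15) from time $k$ gives

$$p_n\le p_kQ_k\cdots Q_{n-1}+e^{C_1(\beta_n-\beta_k)}\xi_n. \tag{19}$$

For $j\le n$, the number $e^{-d\beta_j}$ is at least a positive constant times $n^{-d/b}$. By (14), there is a block length $O(n^{d/b})$ over which the mass in the first term of (19) is at least halved. Since $d<b$, this term decays faster than any power of $n$.

In the second term, $\beta_n-\beta_k=O(1)$. Summing (19) over the states with $y\notin\mathcal Y_{\rm opt}$ and using (18) completes the proof. □

## Appendix D: proof of Theorem 4

We locate the minimizers of $W$ by modifying spanning trees. The cost of a path is the sum of the costs of its moves.

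**Lemma 5** *Let $x^\circ\in Z\subsetneq\mathcal S$ and $\tau>0$. Suppose that:*

- *every state of $Z$ has a path of cost zero to $x^\circ$ within $Z$;*
- *every path from $x^\circ$ to $\mathcal S\setminus Z$ costs at least $\tau$;*
- *every state outside $Z$ has a path to $Z$ of cost less than $\tau$.*

*Then all minimizers of $W$ lie in $Z$.*

*Proof* Take a cheapest tree directed toward some $x\notin Z$. It contains a path from $x^\circ$ out of $Z$, so its edges that start in $Z$ cost at least $\tau$ in total. Replace all these edges by a zero-cost tree on $Z$ directed toward $x^\circ$.

Next, take a simple path from $x$ to its first entry into $Z$, of cost less than $\tau$. At each of its states outside $Z$, use the path edge as the outgoing edge. Every state now leads to this path or to $Z$, and hence to $x^\circ$. The new tree is strictly cheaper, so $W(x^\circ)<W(x)$. □

(a) Put $w=A-a$, and choose $\sigma=0$ or $\sigma=\rho/(1+\lambda)$. On the path $0,1,2,3$, let

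$$v=(0,1,\rho,\sigma),\qquad f=(0,-a,-\rho a,\varepsilon-\sigma A).$$

The spread is $\rho$, since $1<\rho/(1+\lambda)<\rho$. With $u=\alpha-a\in[0,w]$, we have

$$L(\cdot,\alpha)=\big(0,\ u,\ \rho u,\ \varepsilon-\sigma(w-u)\big),\qquad E=(0,w,\rho w,\varepsilon).$$

Thus 0 is the only CGM and $A$ is exact. The point $y^\circ=3$ is feasible exactly when $\sigma=0$. Put $x^\circ=(3,A)$ and $\tau=\rho w-\varepsilon$. By the choice of $\varepsilon$, we have $\tau>(1+\lambda)w$.

From $(2,\alpha)$, raising the penalty to $A$ and stepping to point 3 costs nothing. From $(1,\alpha)$, lowering the penalty to $a$ and stepping to point 2 costs $\lambda u$. From $(0,\alpha)$, stepping to point 1 costs $u$. All these states therefore reach $x^\circ$ at cost at most $(1+\lambda)w<\tau$.

If $\sigma=0$, take $Z=\{x^\circ\}$. The only move from $x^\circ$ costs $\tau$. Any other state $(3,\alpha)$ reaches point 2, and hence $x^\circ$, at cost $(\rho u-\varepsilon)^+<\tau$.

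If $\sigma=\rho/(1+\lambda)$, take $Z=\{3\}\times\Lambda$. Within $Z$, raising the penalty is free. A path from $x^\circ$ that first leaves $Z$ at penalty $a+u$ costs at least

$$\lambda\sigma(w-u)+\big(\rho u-\varepsilon+\sigma(w-u)\big)=\tau.$$

In both cases, Lemma 5 shows that point 3 is a false limit.

(b) On the path $0,1,2,3,4$, let $f=(0,0,0,0,1)$, and let the violation vectors be

$$(0,0),\quad(1,\rho),\quad(\rho,1),\quad(\rho,\rho),\quad(0,0).$$

Point 0 is the only CGM, and $A=(M,M)$ is exact. Take $x^\circ=(4,A)$ and $Z=\{x^\circ\}$. The only move from $x^\circ$ costs $\tau=2\rho M-1$.

Choose an integer $k$ with $\rho k\ge k+1$, and let $M\ge2k$. For $k+1\le j\le M-k$, consider the path

$$(1;j,j)\to(1;j-k-1,j+k)\to(2;j-k-1,j+k)\to(2;j-1,j-1)\to(1;j-1,j-1).$$

Each of its penalty moves changes $L$ by $\rho k-k-1\ge0$, and neither variable move increases $L$. The path thus lowers both penalties by one at no cost.

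Starting from $(1,A)$, lower both penalties by $k$, repeat this path down to $(1;k,k)$, and then lower both to zero. The total cost is $2\lambda k(1+\rho)$. Walking to point 3, raising both penalties to $M$ and stepping to $x^\circ$ is then free.

Every state at points 1, 2 or 3 reaches $(1,A)$ at no cost, and every state at point 0 reaches it at cost at most $(1+\rho)M$. All these states reach $x^\circ$ at cost at most $(1+\rho)(M+2\lambda k)$. Since $\rho>1$, this is less than $\tau$ for large $M$.

A state $(4,\alpha)$ with $\alpha\ne A$ reaches $x^\circ$ through point 3 at cost $(\rho(\alpha_1+\alpha_2)-1)^+<\tau$. Lemma 5 shows that point 4 is a false limit.

(c) In both constructions, Lemma 2 and (6) give $\liminf_n\Pr(Y_n=y^\circ)>0$.

Now let $\lambda=1$ and $d=N_L\Delta_L$. A schedule satisfying (3) has $\sum_ne^{-d\beta_n}=\infty$. Every state $x$ has a path to $(0,A)$ of at most $N_L$ moves, each of cost at most $\Delta_L/2$. By (8), these moves have level at most $W(x)+d$.

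The corresponding path from a minimizer of $W$ has levels at most $d$. Hence $K_{W(x)+d}(x)$ contains that minimizer, and $R_d=\{x:W(x)=0\}$. Lemma 4 gives $\Pr(Y_n=y^\circ)\to1$. □

## Appendix E: proof of Theorem 5

Define $U$ by (10). For any spread, (U2) still holds for variable moves and for moves that lower penalties. In place of (U1), we have

$$U(y,\alpha^+)\le U(y,\alpha)+\eta\qquad\text{whenever }\alpha^+\ge\alpha. \tag{20}$$

Let $s_0=\min_{\mathcal S}(W-U)$. For $s\ge s_0$, define the nonempty set

$$D_s=\{(y,\alpha):\ (W-U)(y,\alpha^+)\le s\text{ for some }\alpha^+\ge\alpha\}.$$

We claim that $D_{s+\eta}=D_s$ forces $D_s=\mathcal S$. Suppose otherwise, and let $x'\to x=(y,\alpha)$ enter $D_s$ at the least level $\Phi$. This move does not raise penalties, because $D_s$ is closed under lowering them. Since $x'\notin D_{s+\eta}$, property (U2) gives

$$\Phi>s+\eta+\max\{U(x),U(x')\}.$$

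Choose $x^+=(y,\alpha^+)$ with $\alpha^+\ge\alpha$ and $W(x^+)\le s+U(x^+)$. By (20), the moves from $x^+$ constructed in cases (a1) and (a2) of Lemma 1 have level at most $s+\eta+\max\{U(x),U(x')\}$. By (9), they stay in $D_s$. They end at a state with the same point as $x'$ and with penalties at least as large. Hence $x'\in D_s$, a contradiction.

The sets $D_{s_0+j\eta}$ therefore grow strictly until they equal $\mathcal S$, which happens by $j=|\mathcal S|-1$. For a minimizer $y^*$ of $E$, this gives

$$0\le W(y^*,A)\le s_0+E^*+(|\mathcal S|-1)\eta.$$

If $W(y,\alpha)=0$, then (20) gives $0\ge s_0+U(y,\alpha)\ge s_0+E(y)-\eta$. Combining the two inequalities yields $E(y)\le E^*+|\mathcal S|\eta$. □
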